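# A Computational Phase Transition for Learning Noisy-Loop Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Better sensors can make a density harder to learn. We study noisy-loop laws on a known square grid with $d$ edges, unknown bounded Lipschitz channels and no lower bound on reliability. These laws admit exact polynomial-time inference, and $O(d^{3/2})$ samples suffice to learn them. We show that the computational cost of learning is governed by the phase of the random-bond Ising model on the Nishimori line. Throughout the disordered phase, a proper estimator needs only polynomial time and samples. If the class contains channels in the ordered phase and sparse noisy parities are hard, no polynomial-time estimator keeps total-variation error bounded away from one with any polynomial sample size. A superpolynomial statistical-query bound holds unconditionally. For binary readings, only noise levels with critical, power-law decay remain unclassified. The main tool is a Simon–Lieb inequality for planar posterior correlations, which allows couplings of both signs.

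## 1. Introduction

Arrange reliable patches of sensors in a ring, and let neighboring patches face each other across a row of sensors of which only one works. Each patch reveals the relative signs of its own spins. A working sensor looks exactly like its dead neighbors until we follow a parity around the whole ring, so finding the working sensors is a sparse parity problem. If every sensor is noisy enough, a large patch cannot carry a sign from one side to the other, and the construction fails. We show that every other way of hiding information then fails too.

Le (2026) introduced noisy-loop laws and gave an efficient estimator under an *anchor*, a positive lower bound on the reliability of every sensor. Without an anchor, Le proved that the minimax squared Hellinger risk is still $\Theta(\min\{1,dN^{-2/3}\})$ from $N$ samples. That proof uses an exponentially large mixture, and the paper asks whether an efficient estimator reaches the same rate.

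Under the sparse parity hypothesis the answer is no: in the ordered phase, no polynomial rate is efficiently attainable. In the disordered phase, we give an efficient estimator with a polynomial rate (Theorem 2). One decay exponent defines both phases, and neither proof needs the noise to be very small or very large.

*Related work.* Kumar et al. (2026) propose learnability as a diagnostic of decoding thresholds. They prove hardness for local statistical queries, and learnability of quasi-one-dimensional laws with finite Markov length. Our conditional lower bound covers all polynomial-time density estimators. Hu et al. (2026) learn states in the trivial phase by local tomography. In two dimensions, windows of logarithmic radius make tomography quasi-polynomial; we estimate only cycles of logarithmic length. Risteski and Vuong (2026) study a computational transition for a different task, learning to sample Ising models.

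Mossel and Roch (2006) and Bresler et al. (2019) embed noisy parities in other latent-variable models. Our construction uses a known planar graph, binary spins and uniformly noisy readings. Recovering signs by binary linear algebra and magnitudes from logarithmic moments follows ideas in Urschel et al. (2017) and Kandiros et al. (2023). The series classes of noisy-loop laws are from Le (2026).

The inequalities of Simon (1980) and Lieb (1980) concern ferromagnets. Our version combines the double resolvent expansion of Aizenman et al. (2001) with the inverse Kac–Ward formula of Lis (2014). It implies decay of conditional mutual information, which Sang and Hsieh (2025) observe numerically for the dephased toric code.

## 2. Noisy-Loop Laws and Their Phases

*Notation.* Write $\mathrm{Aff}(p,q)=\int\sqrt{pq}$ and $H^2=1-\mathrm{Aff}$, and let TV and KL denote total variation and Kullback–Leibler divergence. For an edge set $F$, let $\partial F$ be its odd-degree vertices, $t^F=\prod_{e\in F}t_e$ and $t(F)=\sum_{e\in F}t_e$. For functions, $h^F$ is the tensor product. Positive constants $C,c$ depend only on $a,R$ and may change between lines.

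*The model.* The vertices of an $L\times L$ grid, with $d=2L(L-1)$ edges, carry independent fair spins $S_v$. Edge $e=\{v,w\}$ has a bond $B_e=S_vS_w$ and a channel $h_e:[0,1]\to[-a,a]$, where $a<1$ and $\int h_e=0$. Given the spins, the readings $U_e$ are independent with densities $1+B_eh_e$. Put

$$
Z(t)=\mathbb E\prod_e(1+t_eB_e)=\sum_{\partial F=\varnothing}t^F,
\qquad
Z^{xy}(t)=\mathbb E\Big[S_xS_y\prod_e(1+t_eB_e)\Big]=\sum_{\partial F=\{x\}\triangle\{y\}}t^F .
$$

The observed density is $p_h(u)=Z(h(u))$. Let $\mathcal P^0_L(a,R)$ be the class of these laws with $R$-Lipschitz channels.

An edge is *dead* if $h_e=0$ and *live* otherwise. Integrating out a reading has the same effect as killing its edge. We regard every model as living on $\mathbb Z^2$ with finitely many live edges.

The *posterior correlation* of two vertices is

$$
\tau_h(x,y)=\mathbb E\big|\mathbb E[S_xS_y\mid U]\big|=\int|Z^{xy}(h(u))|\,du .
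$$

Let $\phi(u)=\operatorname{sign}(2u-1)$. The *binary channel* $\eta\phi$ reports a bond with flip probability $(1-\eta)/2$. Its posterior is the random-bond Ising model on the Nishimori line. Data processing gives three comparisons.

- Killing edges cannot increase $\tau$.
- Replacing a channel bounded by $a$ with $a\phi$ cannot decrease $\tau$. Indeed, from the binary report $X$ we can draw a reading with density $1+Xh_e/a$.
- Replacing a channel of *reliability* $\eta=\int\phi h_e$ with $\eta\phi$ cannot increase $\tau$.

The largest reliability in the class, $\eta_*=\eta_*(a,R)$, belongs to $h_*(u)=\operatorname{clip}(R(u-\tfrac12),-a,a)$. It equals $a-a^2/R$ for $R\ge2a$.

**Definition 1 (Crossing exponent).** For $n\ge2$, put the channel $\eta\phi$ on every edge of the rectangle $Q_n=\{1,\dots,n\}\times\{-n,\dots,n\}$. Let $\sigma_n(\eta)$ be the average of $\tau(x,y)$ over $x$ in the first column and $y$ in the last. Define

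$$
\gamma(\eta)=\limsup_{n\to\infty}\frac{\log(1/\sigma_n(\eta))}{\log n}.
$$

We call $\eta$ *ordered* if $\gamma(\eta)=0$, *disordered* if $\gamma(\eta)=\infty$, and *critical* otherwise.

A *polynomial-time estimator* is a randomized Turing machine that reads binary digits of $N$ independent vectors and halts in time polynomial in $d,N$. It outputs a program that evaluates a probability density $\widehat p$ within a factor of two in polynomial time. The density need not be a noisy-loop law.

**Sparse parity hypothesis.** For $J\subseteq[n]$, let $\nu_J(x)=2^{-n}(1+\frac12\prod_{i\in J}x_i)$ on $\{\pm1\}^n$. For every $b$ there is an even $k\ge2$ with the following property. No randomized algorithm running in time $O(n^b)$ distinguishes samples of $\nu_J$ from uniform samples, with error probability at most $1/3$, for all large $n$ and all $|J|=k$.

This is the decision form of learning sparse parities at noise rate $1/4$, with the label counted as a coordinate. Known algorithms take time $n^{\Omega(k)}$ (Valiant, 2015).

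**Theorem 2 (Learning across the transition).** Fix rational $0<a<1$ and $R>0$.

1. *Disorder.* If $\gamma(a)>5$, then $a$ is disordered. In that case there are $\beta=\beta(a,R)>0$ and a polynomial-time estimator such that
$$
\sup_{p\in\mathcal P^0_L(a,R)}\mathbb E\,H^2(p,\widehat p)\le C\,d\,N^{-\beta}.
$$
The estimate is a noisy-loop law on the same grid, with piecewise-constant channels bounded by $a$.

2. *Order.* Suppose $\eta_*(a,R)$ is ordered and the sparse parity hypothesis holds. For every integer $b\ge1$ and every polynomial-time estimator using $N\le d^b$ vectors,
$$
\sup_{p\in\mathcal P^0_L(a,R)}\mathbb E\,\mathrm{TV}(p,\widehat p)\ge1-d^{-b}
\quad\text{for infinitely many }L .
$$

3. *Statistical queries.* Suppose $\eta_*(a,R)$ is ordered, and fix $b$. Let an algorithm request at most $d^b$ expectations of functions bounded by one, each answered within $d^{-b}$. Along an infinite sequence of $L$, its worst-case probability of reaching TV error $2/5$ tends to zero. No hypothesis is needed.

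The same proofs apply to binary channels $\eta_e\phi$ with $|\eta_e|\le a$, with $a$ in place of $\eta_*$. This is the problem of learning the syndrome law of a planar code with unknown flip probabilities. There the theorem classifies every amplitude except those with $0<\gamma(a)\le5$.

To locate the phases, take concentric lattice squares of radii $n$ and $2n$. Give their boundary edges the noiseless channel $\phi$, and give the edges between them the channel $\eta\phi$. Let $\alpha_n(\eta)$ be the posterior correlation between the two boundaries. It measures how well the logical bit of this annular code can be decoded.

**Proposition 3 (Locating the phases).** A value $\eta$ is disordered if $\alpha_n(\eta)\to0$, at any speed. Every $\eta<1/\sqrt2$ is disordered, and every $\eta>\sqrt8/3$ is ordered.

Since $\gamma$ is nonincreasing, the critical values lie in an interval contained in $[0.707,0.943]$. Simulations find a single transition, the Nishimori point, at $\eta\approx0.7816$ (Hasenbusch et al., 2008).

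## 3. Decay of Posterior Correlations

The posterior has couplings of both signs, so ferromagnetic correlation inequalities do not apply. Planarity supplies a substitute. Put $w_e=\|h_e\|_2$, and let $\tau^*$ be the maximum of $\tau$ over sign changes $h_e\mapsto\pm h_e$.

**Theorem 4 (Simon–Lieb inequality).** Partition $\mathbb Z^2$ into connected sets $V_1\ni x$ and $V_2\ni y$ with a finite edge cut $K$. Write $e^-\in V_1$ and $e^+\in V_2$ for the endpoints of $e\in K$. Then

$$
\tau^*(x,y)\le3\sum_{e,f\in K}\sqrt{w_ew_f}\;\tau_1^*(x,e^-)\,\tau_2^*(f^+,y),\tag{1}
$$

where $\tau_i^*$ uses only the edges inside $V_i$.

An exact expansion across the cut contains a middle factor that can be exponentially large. After multiplication by the density, it is bounded by the density of a model with signs changed only on $K$. Integrating the cut readings removes these signs (Appendix A.2).

Learning needs more than decay in Euclidean distance, because a small box can contain a long winding path. Give edge $e$ the *length* $\ell_e=\log(1/w_e)\in[\log(1/a),\infty]$, and let $D_h$ be the resulting path metric.

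**Theorem 5 (Finite-size criterion).** Suppose $144(2n+1)^5\sigma_n(a)<1$ for one $n\ge2$. Then all channels bounded by $a$ satisfy
$$
\tau_h(x,y)\le Ce^{-cD_h(x,y)} .
$$
In particular, $\gamma(a)>5$ implies $\gamma(a)=\infty$.

It follows that a reading can be predicted from a subgraph generated by short cycles.

**Corollary 6 (Local prediction).** Let $a$ be disordered and let the channels be bounded by $a$. For every edge set $A$, edge $e\notin A$ and $r\ge1$, there is $W\subseteq A$ with
$$
I(U_e;U_A\mid U_W)\le Ce^{-cr}.
$$
The graph $W\cup\{e\}$ has at most $Cr^2$ edges, and it has a spanning tree whose fundamental cycles have length at most $3r$.

## 4. Cycle Geometry and Learning

### 4.1 Cycle Products Control the Law

The marginal density on a simple cycle $\mathcal C$ is $1+h^{\mathcal C}$. In the disordered phase these products control the joint law, even when individual channels cannot be recovered.

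**Theorem 7 (Stability without an anchor).** Let $a$ be disordered. There is $\beta_0>0$ such that any channels $h,h'$ on the grid, both bounded by $a$, satisfy
$$
H^2(p_h,p_{h'})\le C\,d\,\Big(\max_{\mathcal C}\|h^{\mathcal C}-h'^{\mathcal C}\|_2\Big)^{\beta_0},
$$
where the maximum is over simple cycles.

No smoothness is needed. We match the two laws on the subgraphs of Corollary 6 and compare their entropies (Appendix B.1).

### 4.2 The Estimator

We may assume $R\ge1$. Put

$$
\lambda=\frac{\log(6R^2)}{\log(1/a)},\qquad
\delta=N^{-1/(3\lambda+39)},\qquad
q=\Big\lceil\frac{\log(1/\delta)}{\log(1/a)}\Big\rceil .
$$

A simple cycle is *short* if it has at most $q$ edges. There are at most $d3^q$ short cycles.

1. *Products.* For each short cycle, estimate $h^{\mathcal C}$ by its empirical expansion $\widehat T_{\mathcal C}$ in products of centered Haar functions whose levels sum to at most $\frac13\log_2N$. Call the cycle *heavy* if $\|\widehat T_{\mathcal C}\|_2\ge\delta$. An edge is *active* if it lies on a heavy cycle.

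2. *Shapes.* For each active edge $f$, choose a heavy cycle through it and view $\widehat T_{\mathcal C}$ as a matrix with rows indexed by the Haar functions of $u_f$. Let $\widehat g_f$ be its top left singular function, averaged over $M\asymp\delta^{-4}$ equal dyadic cells.

3. *Signs.* By elimination over $\mathbb F_2$, find signs $\widehat s_f$ with $\widehat s^{\,\mathcal C}=\operatorname{sign}\langle\widehat T_{\mathcal C},\widehat g^{\,\mathcal C}\rangle$ for all heavy cycles.

4. *Scales.* Find numbers $x_f$, for active $f$, satisfying the linear constraints
$$
\begin{aligned}
\big|x(\mathcal C)-\log\|\widehat T_{\mathcal C}\|_2\big|&\le\delta&&\text{for heavy cycles},\\
x(\mathcal C)&\le\log(2\delta)&&\text{for other short cycles of active edges},\\
x_f&\le\log(a/\|\widehat g_f\|_\infty)&&\text{for active edges}.
\end{aligned}
$$

Return $p_{\widehat h}$, where $\widehat h_f=\widehat s_fe^{x_f}\widehat g_f$ on active edges and $\widehat h_f=0$ elsewhere. If a step fails, return the uniform law.

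Appendix B.2 shows that, except with probability $Cd\delta$, every solution matches all cycle products within $C\delta$. Since the estimate is a planar noisy-loop law, it supports the exact evidence queries of Le (2026).

## 5. The Cost of Order

Suppose $\eta=\eta_*(a,R)$ is ordered. Fix an even $k$, let $n\to\infty$, and put
$$
\sigma=\tfrac14\min\{\sigma_n(\eta),\sigma_{n^2}(\eta)^2\}=n^{-o(1)} .
$$

A *patch* is a rectangle with channel $h_*$ on all its edges. A *layout* consists of a root $x$ in the first column of $Q_n$ and two vertices $z,z'$ in the last column of $Q_{n^2}$, at distance more than $2n$.

A *switch* consists of a patch $Q_n$ and its mirror image, with their last columns adjacent. The $2n+1$ edges between these columns are *candidates*. A *chain* places $k/2$ switches side by side and joins consecutive roots by single live edges.

Attach two chains to a patch $Q_{n^2}$ by live edges at $z$ and $z'$. They are disjoint because $|z-z'|>2n$. Attach their other ends in the same way to a mirror image of $Q_{n^2}$. All joining edges have channel $h_*$. Every remaining edge, including every candidate, is dead. Call this law $p_0$.

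A *selection* $J$ contains one candidate from each switch. Let $p_J$ be the law in which the selected edges have channel $h_*$, except that the first has $h_*/2$. The selection closes a ring of $2k+2$ patches and $2k+2$ edges.

Call a candidate *good* if its endpoint $y$ has $\tau(x,y)\ge\sigma$ within its patch. Call the layout *good* if at least a $\sigma$ fraction of the candidates are good and $\tau(z,z')\ge\sigma$ within the patch $Q_{n^2}$.

**Lemma 8 (Hidden rings).** For large $n$, a uniformly random layout is good with probability at least $\sigma^2$. For a good layout and a selection of good candidates, $p_J=p_0(1+r_J)$, where
$$
\chi_J:=\mathbb E_{p_0}r_J^2\ge n^{-o(1)},\qquad H^2(p_J,p_0)\ge\chi_J/10 .
$$

Thus $n$ copies of the ring are almost singular to $n$ copies of $p_0$. They fit in a grid of side $3n^3$, whose size does not depend on $k$, while the number of selections grows as $n^k$. Appendix C turns each parity sample into a sample of one ring.

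## 6. Discussion

A known graph, exact inference and polynomial sample complexity do not together imply efficient learning. In the ordered phase, the anchor of Le (2026) is a computational assumption. Removing it preserves the statistical rate but makes the problem as hard as sparse parity, even if the only unknown is which sensors are dead.

Three questions remain open. We have not proved that the critical interval is a single point; this would identify the computational threshold exactly with the Nishimori point. Our exponent $\beta$ is smaller than $2/3$ and deteriorates near the transition, so we do not obtain the minimax rate in the disordered phase. Finally, we do not know whether a quasi-polynomial estimator exists at every amplitude.

## Appendix A. Correlation Proofs

### A.1 The Kac–Ward Green Function

Take a finite plane graph with straight edges. For directed edges $e,f$, let $T_{ef}=\exp\{\mathrm i\angle(e,f)/2\}$ if $f$ continues $e$ without reversal, and let $T_{ef}=0$ otherwise. For real weights $|t_e|<1$, the Kac–Ward formula gives $\det(I-T\operatorname{diag}t)=Z(t)^2>0$. Define
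$$
\mathcal G(t)=(I-T\operatorname{diag}t)^{-1}T .
$$
For any two weight vectors,
$$
\mathcal G(t)-\mathcal G(t^0)=\mathcal G(t^0)\operatorname{diag}(t-t^0)\,\mathcal G(t)=\mathcal G(t)\operatorname{diag}(t-t^0)\,\mathcal G(t^0).\tag{2}
$$

The power series of the rational function $\mathcal G_{ef}$ sums over walks from $e$ to $f$, weighted by their intermediate edges. Hence $\mathcal G_{ef}$ depends only on the live component of the head of $e$. It vanishes unless that component contains the tail of $f$.

**Lemma 9 (Order–disorder formula).** Let $x$ be the head of $e$ and $y$ the tail of $f$. Join their midpoints by a simple curve that avoids vertices and crosses edges transversally. Put $\varsigma_g=-1$ if the curve crosses $g$ an odd number of times, and $\varsigma_g=1$ otherwise. If the midpoints coincide, put $\varsigma\equiv1$. Then
$$
Z(t)\,|\mathcal G_{ef}(t)|\le|Z^{xy}_{-e,-f}(\varsigma t)|\le Z_{-e,-f}(\varsigma t),\tag{3}
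$$
where the subscripts delete edges. The first inequality is an equality unless $f$ reverses $e$. Moreover, $\mathcal G_{ee}=-Z^{xy}_{-e}/Z$.

This is the classical correspondence of Kadanoff and Ceva (1971); see also Chelkak et al. (2017, Section 3). We recall how it follows from Lis's formula.

*Proof.* By Lis (2014, Corollary 1.5 of the arXiv version), $\mathcal G_{ef}=0$ if $f$ reverses $e$. Otherwise
$$
Z(t)\,\mathcal G_{ef}(t)=\sum_Fe^{\mathrm i\omega(F)/2}\,t^F .
$$
Here $F$ avoids $e,f$ and has $\partial F=\{x\}\triangle\{y\}$, and $\omega(F)$ is the total turning of the leftmost path from $e$ to $f$ through $F$. The identity is rational, so it holds for signed weights.

Close the path with the chosen curve. By Whitney's formula, $e^{\mathrm i\omega(F)/2}$ is a fixed phase times $-1$ to the number of crossings between the path and the curve. The rest of $F$ is even and does not cross the path, so it crosses the curve an even number of times. The phase is therefore a fixed multiple of $\varsigma^F$. For $e=f$ the path is already closed and its phase is $-1$. The second inequality in (3) follows from the spin sums. ∎

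### A.2 Proof of Theorem 4

Work in a large box. Add a dead pendant edge $e_0$ directed into $x$ and a dead pendant edge $f_0$ directed out of $y$. Let $t=h(u)$, let $t^0$ be $t$ with the weights on $K$ set to zero, and write $\mathcal G^0=\mathcal G(t^0)$. Then $Z(t^0)=Z_1Z_2$, where $Z_i$ is the density of the readings inside $V_i$.

Orient $K$ from $V_1$ to $V_2$. Since $\mathcal G^0_{e_0f_0}=0$, applying (2) twice gives
$$
\mathcal G_{e_0f_0}
=\sum_{e\in K}\mathcal G^0_{e_0e}\,t_e\,\mathcal G^0_{ef_0}
+\sum_{e,f\in K}\mathcal G^0_{e_0e}\,t_e\,\mathcal G_{ef}\,t_f\,\mathcal G^0_{ff_0}.
$$
Terms with the opposite orientations vanish. In each term, the first factor depends only on readings inside $V_1$ and the last only on readings inside $V_2$.

Multiply by $Z(t)$, take absolute values, and integrate first over $u_K$. Since $Z\le2Z_{-e}$,
$$
\int Z\,|t_e|\,du_K\le2w_eZ_1Z_2 .
$$
Both sides of the cut are connected, so $K$ is dual to a simple cycle. In Lemma 9, join $e$ to $f$ along this cycle. Then $\varsigma=1$ outside $K$, and centering gives
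$$
\int Z\,|t_e\,\mathcal G_{ef}\,t_f|\,du_K
\le\int|t_et_f|\,Z_{-e,-f}(\varsigma t)\,du_K
\le\sqrt{w_ew_f}\;Z_1Z_2 .
$$

The remaining integral factorizes. Applying (3) inside each part gives
$$
\int Z_1|\mathcal G^0_{e_0e}|\le\tau_1^*(x,e^-),\qquad
\int Z_2|\mathcal G^0_{ff_0}|\le\tau_2^*(f^+,y).
$$
Thus $\int Z|\mathcal G_{e_0f_0}|$ is at most the right side of (1). By the equality case of (3), this integral equals $\tau_{\varsigma h}(x,y)$ for a fixed sign vector $\varsigma$. The right side of (1) is invariant under sign changes of $h$, so maximizing over them completes the proof. ∎

### A.3 Proof of Theorem 5

All suprema below range over channels bounded by $a$.

*Euclidean decay.* Let $\theta(r)=\sup\{\tau_h(x,y):\|x-y\|_\infty\ge r\}$. Let $\Lambda$ be the box of radius $n$ around $x$, and let $z$ lie on its boundary, say on the right side.

Kill the edges outside $\Lambda$ and apply (1) with $V_2$ equal to its $n$ rightmost columns, a copy of $Q_n$. At most $2n+1$ cut edges are live. Comparison with the binary channel gives
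$$
\tau^*_\Lambda(x,z)\le3(2n+1)^3\sigma_n(a).
$$
Now apply (1) to the original channels with $V_1=\Lambda$, whose cut has $4(2n+1)$ edges:
$$
\theta(r+n+1)\le144(2n+1)^5\sigma_n(a)\,\theta(r).
$$
Hence $\theta(r)\le Ce^{-cr}$.

*A doubling inequality.* Define the nonincreasing function
$$
\Phi(r)=\sup_{h,x,y}\ \tau_h(x,y)\exp\{-[r-D_h(x,y)]_+/2\}.
$$
Taking $x=y$ shows $\Phi(r)\ge e^{-r/2}$. We claim that, for $r\ge1$,
$$
\Phi(2r)\le C_1r^4\,\Phi(r)^2 .\tag{4}
$$

Put $D=D_h(x,y)$. If $D\le r$, then $\tau_h(x,y)e^{-(2r-D)/2}\le\Phi(r)e^{-r/2}\le\Phi(r)^2$.

Otherwise let $B=\{v:D_h(x,v)\le r\}$, a connected set of at most $Cr^2$ vertices. Let $V_2$ be the component of $y$ in $\mathbb Z^2\setminus B$, and let $V_1$ be its complement. Both are connected, and every cut edge has $e^-\in B$. For $e,f\in K$,
$$
D_h(x,e^-)+\ell_e>r,\qquad D_h(f^+,y)+\ell_f+[2r-D]_+\ge r .
$$
Killing edges only increases distances, and sign changes preserve them. Therefore
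$$
\sqrt{w_e}\,\tau_1^*(x,e^-)\le\Phi(r),\qquad
\sqrt{w_f}\,\tau_2^*(f^+,y)\,e^{-[2r-D]_+/2}\le\Phi(r).
$$
Substitution in (1) proves (4).

*A starting scale.* Let $\Lambda$ now have radius $m$, and put $s=m^3$. Every edge set with boundary $\{v,v'\}$ contains a path from $v$ to $v'$. Thus, in any subgraph of $\Lambda$,
$$
\tau^*(v,v')\le2^{|E(\Lambda)|}e^{-D(v,v')},\tag{5}
$$
with distance measured in that subgraph.

Suppose $D_h(x,y)\ge2s$. Let $B$ be the set of vertices joined to $x$ by a path in $\Lambda$ of length at most $s$. Form $V_1,V_2,K$ as above, so that $|K|\le Cm^2$. There are two cases.

- If $V_2$ is infinite, then $V_1\subseteq\Lambda$. A cut edge that leaves $\Lambda$ has $\tau_1^*(x,e^-)\le\theta(m)$. For any other cut edge, the distance from $x$ to $e^-$ inside $V_1$ exceeds $s-\ell_e$. Then (5) gives $\sqrt{w_e}\,\tau_1^*(x,e^-)\le2^{|E(\Lambda)|}e^{-s/2}$.
- If $V_2$ is finite, then $V_2\subseteq\Lambda$. Every cut edge has $\ell_f+D_h(f^+,y)\ge s$. Then (5) gives $\sqrt{w_f}\,\tau_2^*(f^+,y)\le2^{|E(\Lambda)|}e^{-s/2}$.

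In both cases (1) yields $\tau_h(x,y)\le Ce^{-cm}$. Pairs with $D_h(x,y)<2s$ contribute at most $e^{-s}$ to $\Phi(4s)$. Hence $\Phi(4m^3)\le Ce^{-cm}$.

*Iteration.* By (4), the function $\Psi(r)=16C_1r^4\Phi(r)$ satisfies $\Psi(2r)\le\Psi(r)^2$. The starting estimate gives $\Psi(r_0)\le1/2$ for some $r_0\ge1$. Iteration and monotonicity give $\Phi(r)\le Ce^{-cr}$. Take $r=D_h(x,y)$; if this distance is infinite, $\tau_h(x,y)=0$. ∎

### A.4 Proof of Corollary 6

Write $m_A=\mathbb E[B_e\mid U_A]$. Given $U_A$, the reading $U_e$ has density $1+h_em_A$. Bounding KL by $\chi^2$ gives, for $W\subseteq A$,
$$
I(U_e;U_A\mid U_W)\le\frac{w_e^2}{1-a}\,\mathbb E(m_A-m_W)^2 .
$$
If $\ell_e>r$, take $W=\varnothing$.

Otherwise direct $e$ into an endpoint $v$, and let $D$ denote distance within $A$. Let $W$ consist of the edges $f\in A$ with an endpoint $z$ satisfying $D(v,z)+\ell_f\le r$. There are at most $Cr^2$ of them. A shortest-path tree from $v$ spans $W$ with depth at most $r$; add $e$ to the tree if it is a bridge. Every fundamental cycle then has length at most $3r$.

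Let $\mathcal G$ and $\mathcal G^0$ use the weights on $A$ and on $W$, respectively. Lemma 9 and (2) give
$$
|m_A-m_W|\le\sum_f|\mathcal G^0_{ef}\,t_f|\,|\mathcal G_{fe}|,
$$
summed over directed edges of $A\setminus W$. A term vanishes unless the tail $z$ of $f$ has $D(v,z)\le r$, which leaves at most $Cr^2$ terms.

For these terms $D(v,z)+\ell_f>r$. The conditional density of $U_f$ given $U_W$ is at most two. Hence (3) and Theorem 5 give
$$
\mathbb E|\mathcal G^0_{ef}\,t_f|\le2w_f\,\tau^*_W(v,z)\le Ce^{-cr},\qquad
\mathbb E|\mathcal G_{fe}|\le1 .
$$
Subadditivity of the square root and Cauchy–Schwarz give $\mathbb E|m_A-m_W|^{1/2}\le Ce^{-cr}$. Since $|m_A-m_W|\le2$, the same bound holds for the second moment. ∎

## Appendix B. Learning Proofs

### B.1 Proof of Theorem 7

Let $\delta>0$ bound every cycle discrepancy. We may assume that $\delta$ is small. Put $r=\frac1{12}\log(1/\delta)$ and $\varepsilon=\sqrt\delta$. Write $p=p_h$ and $p'=p_{h'}$. The statement is symmetric, so we may also assume
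$$
\int p'\log p'\le\int p\log p .\tag{6}
$$
Order the edges. For each $e$, apply Corollary 6 to $h$ and the set of earlier edges, obtaining $W_e$. Fix $\Gamma=W_e\cup\{e\}$, with $m\le Cr^2$ edges. We first show that the marginals on $\Gamma$ are close.

*Shapes and signs.* Every cycle of $h$-length at most $6r$ has
$$
\|h^{\mathcal C}-h'^{\mathcal C}\|_2\le\varepsilon\|h^{\mathcal C}\|_2 .
$$
Each non-bridge edge $f$ of $\Gamma$ lies on such a cycle, so $h'_f\ne0$. Write $h_f=w_fg_f$ and $h'_f=s_fe^{v_f}w_fg'_f$, with $s_f=\pm1$, unit vectors $g_f,g'_f$ and $\langle g_f,g'_f\rangle\ge0$. On these cycles the last display implies
$$
s^{\mathcal C}=1,\qquad|v(\mathcal C)|\le2\varepsilon,\qquad\|g^{\mathcal C}-g'^{\mathcal C}\|_2\le2\varepsilon .
$$
Since $\langle g_f,g'_f\rangle\ge\langle g^{\mathcal C},g'^{\mathcal C}\rangle$, also $\|g_f-g'_f\|_2\le2\varepsilon$. The fundamental cycles $\mathcal C_i$ generate all even sets modulo two, so $s^F=1$ for every even $F\subseteq\Gamma$.

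*Scales.* If two distinct fundamental cycles share an edge, they meet in a path. Their symmetric difference is a simple cycle of length at most $6r$. Consequently, for all $i,j$,
$$
|v(\mathcal C_i\cap\mathcal C_j)|=\tfrac12\,|v(\mathcal C_i)+v(\mathcal C_j)-v(\mathcal C_i\triangle\mathcal C_j)|\le3\varepsilon .
$$
An Eulerian orientation of an even set $F$ is a flow $\varphi$ with values $\pm1$ on $F$. It is a combination of the unit flows around the $\mathcal C_i$ with coefficients in $\{0,\pm1\}$. Expanding $v(F)=\sum_fv_f\varphi_f^2$ gives at most $m^2$ terms of the form $\pm v(\mathcal C_i\cap\mathcal C_j)$. Thus $|v(F)|\le3m^2\varepsilon$.

Group the non-bridge edges into *series classes*, whose members lie in the same even sets. For a uniformly random even set $F$, the indicators of distinct classes are fair and pairwise independent. Each class $Q$ therefore has
$$
|v(Q)|=4\,|\mathrm{Cov}(v(F),\mathbf 1_{Q\subseteq F})|\le6m^2\varepsilon .
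$$
Put $\widetilde h_f=e^{v(Q)/|Q|}w_fg'_f$ for $f\in Q$, and $\widetilde h_f=h_f$ on bridges. Then $\widetilde h^F=h'^F$ for every even $F$, so $Z(\widetilde h(u))$ is the marginal $p'_\Gamma$. Also $\|\widetilde h_f-h_f\|_1\le Cm^2\varepsilon$. Expanding the spin product around $h$, whose factors have $L^1$ norm one, gives
$$
\|p_\Gamma-p'_\Gamma\|_1\le(1+Cm^2\varepsilon)^m-1\le\delta^{1/3}.\tag{7}
$$

*The joint law.* Define the density $\widetilde p(u)=\prod_ep(u_e\mid u_{W_e})$. The chain rule and Corollary 6 give $\mathrm{KL}(p\Vert\widetilde p)\le Cde^{-cr}$.

Each factor of $\widetilde p$ lies in $[1-a,1+a]$ and depends only on the readings in one $\Gamma$. By (6) and (7),
$$
\mathrm{KL}(p'\Vert\widetilde p)\le\mathrm{KL}(p\Vert\widetilde p)+\int(p-p')\log\widetilde p\le Cd\,(e^{-cr}+\delta^{1/3}).
$$
The Hellinger triangle inequality and $2H^2\le\mathrm{KL}$ give $H^2(p,p')\le\mathrm{KL}(p\Vert\widetilde p)+\mathrm{KL}(p'\Vert\widetilde p)\le Cd\delta^{\beta_0}$. ∎

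### B.2 Proof of Theorem 2, Item 1

Theorem 5 shows that $a$ is disordered. By enlarging $C$, we may assume that $N$ is large.

*Cycle estimates.* Level $j\ge0$ of the Haar basis has $2^j$ functions. An $R$-Lipschitz channel has energy at most $R^24^{-j}$ at that level. Put $j_*=\lfloor\frac13\log_2N\rfloor$, and write $|\mathbf j|$ for the sum of the levels along a short cycle. The squared bias is at most
$$
R^{2q}\sum_{|\mathbf j|>j_*}4^{-|\mathbf j|}\le(2R^2)^q\,2^{-j_*}.
$$
The number of retained coefficients is at most $\sum_{|\mathbf j|\le j_*}2^{|\mathbf j|}\le2^q4^{j_*}$. The cycle marginal is $1+h^{\mathcal C}\le2$, so each empirical coefficient is unbiased with variance at most $2/N$. Hence
$$
\mathbb E\|\widehat T_{\mathcal C}-h^{\mathcal C}\|_2^2\le4(2R^2)^qN^{-1/3}.
$$
By Markov's inequality, all short cycles have error at most $\delta^6$, except with probability
$$
4d(6R^2)^qN^{-1/3}\delta^{-12}\le Cd\delta .
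$$
We work on this event.

*Shapes and signs.* A heavy cycle has $\|h^{\mathcal C}\|_2\ge\delta/2$. Its matrix is within $\delta^6$ of a rank-one matrix of that norm. Its top singular function is therefore within $C\delta^5$ of $s_fg_f$ in $L^2$, where $g_f=h_f/w_f$ and $s_f$ is a sign.

Since $w_f\ge\delta/2$, the function $g_f$ is $2R/\delta$-Lipschitz. Averaging over $M$ cells gives
$$
\|\widehat g_f-s_fg_f\|_\infty\le C\sqrt M\,\delta^5+\frac{2R}{\delta M}\le C\delta^3 .
$$
Thus $\|\widehat g^{\,\mathcal C}-s^{\mathcal C}g^{\mathcal C}\|_2\le Cq\delta^3$ on short cycles of active edges. For a heavy cycle, $\langle\widehat T_{\mathcal C},\widehat g^{\,\mathcal C}\rangle$ has sign $s^{\mathcal C}$. The system in step 3 is solvable, and every solution has $\widehat s^{\,\mathcal C}=s^{\mathcal C}$ on heavy cycles.

*Feasibility.* Take $x_f=\log w_f-\delta^2$. On heavy cycles, the discrepancy in step 4 is at most $q\delta^2+2\delta^5$. Other short cycles have $\|h^{\mathcal C}\|_2\le\delta+\delta^6$. Finally, $w_f\|\widehat g_f\|_\infty\le a+C\delta^3$. All constraints therefore hold with slack at least $\delta^2/2$.

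*Risk.* Every solution gives centered channels bounded by $a$. There are three kinds of cycles.

- On a heavy cycle, the bounds above give $\|\widehat h^{\mathcal C}-h^{\mathcal C}\|_2\le C\delta$.
- On any other short cycle, both products have norm at most $3\delta$. The fitted product is zero if an edge is inactive.
- On a longer cycle, both products have norm at most $a^q\le\delta$.

Theorem 7 and the failure probability give $\mathbb EH^2\le Cd(\delta^{\beta_0}+\delta)\le CdN^{-\beta}$.

*Time.* The numbers of cycles and coefficients are polynomial in $d,N$. The singular-value gap and the slack allow every numerical step to use inverse-polynomial accuracy, with the final scales rounded down. Elimination, linear programming and Kac–Ward evaluation then take polynomial time. ∎

## Appendix C. Hardness Proofs

### C.1 Proof of Lemma 8

Patch correlations dominate those of the binary channel $\eta\phi$. We repeatedly use that a variable in $[0,1]$ with mean at least $2s$ is at least $s$ with probability at least $s$.

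For a random root $x$, the average of $\tau(x,y)$ over the last column is at least $2\sigma$ with probability at least $2\sigma$. In that case at least a $\sigma$ fraction of the candidates are good.

We next obtain two correlated points on the same side of $Q_{n^2}$. Let $m=2n^2+1$, let $\langle\cdot\rangle$ denote posterior expectation, and fix $v$ in the first column. For $z$ in the last column, put $\epsilon_z=\operatorname{sign}\langle S_vS_z\rangle$. Cauchy–Schwarz gives
$$
\Big(\frac1m\sum_z|\langle S_vS_z\rangle|\Big)^2
\le\Big\langle\Big(\frac1m\sum_z\epsilon_zS_z\Big)^2\Big\rangle
\le\frac1{m^2}\sum_{z,z'}|\langle S_zS_{z'}\rangle| .
$$
Average over $v$ and the readings. By Jensen's inequality, $\tau(z,z')$ has mean at least $\sigma_{n^2}(\eta)^2\ge4\sigma$.

Pairs at distance at most $2n$ form a fraction at most $3/n$ of all pairs. For large $n$, the mean over the other pairs is therefore at least $2\sigma$. This proves the first claim.

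Contracting the patches turns the live graph of $p_J$ into a cycle. An even set thus contains all the ring edges or none of them. It follows that
$$
r_J(u)=\frac12\prod_{e\text{ in the ring}}h_*(u_e)\prod_{i=1}^{2k+2}\langle S_{x_i}S_{y_i}\rangle_i ,\tag{8}
$$
where $x_i,y_i$ are the attachment points of patch $i$, and $\langle\cdot\rangle_i$ uses only that patch's readings.

Under $p_0$ all these factors are independent. Hence $\mathbb E_{p_0}|r_J|\ge\frac12(\eta\sigma)^{2k+2}=n^{-o(1)}$, which bounds $\chi_J$. Since $|r_J|\le1/2$,
$$
H^2(p_J,p_0)=\tfrac12\,\mathbb E_{p_0}\big(\sqrt{1+r_J}-1\big)^2\ge\chi_J/10 .\qquad\blacksquare
$$

### C.2 Proof of Theorem 2, Item 2

Suppose an estimator has worst-case expected TV error below $1-d^{-b}$ for all large $L$. Fix any even $k$, and set $L=3n^3$. We build a parity distinguisher whose time exponent does not depend on $k$.

*Simulation.* Choose a random layout and a uniformly random injection $i\mapsto e_i$ from $[n]$ into the candidates. Given $X\in\{\pm1\}^n$, draw fresh spins. Draw the reading on $e_i$ with density $1+X_iB_{e_i}h_*$, and draw all other readings as under $p_0$.

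If $X$ is uniform, the result has law $p_0$. If $X\sim\nu_I$, averaging the candidate factors over $X$ gives
$$
1+\tfrac12\prod_{i\in I}B_{e_i}h_*(u_{e_i}).
$$
When $J=\{e_i:i\in I\}$ is a selection, averaging over the spins then gives exactly $p_0(1+r_J)=p_J$.

By Lemma 8, the layout is good and $J$ is a selection of good candidates with probability at least $\sigma^2(\sigma/k)^k=n^{-o(1)}$.

Use $n$ independent parity samples to fill $n$ disjoint copies of the construction, and leave the rest of the grid dead. This gives one vector from $P_0=p_0^{\otimes n}$ or, on the preceding event, from $P=p_J^{\otimes n}$. Both laws belong to $\mathcal P_L^0(a,R)$, and
$$
\mathrm{Aff}(P,P_0)\le e^{-n\chi_J/10}\le\exp(-n^{1-o(1)}).
$$
Polynomially many digits of each reading can be simulated with exponentially small error.

*The test.* Train the estimator on simulated vectors and draw one more vector $U$. Compute $\widehat p(U)/P_0(U)$ within a factor of four, evaluating the known density $P_0$ by Kac–Ward. Accept if the computed ratio is at least $2^{\sqrt n}$.

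For uniform input, Markov's inequality bounds the acceptance probability by $4\cdot2^{-\sqrt n}$. For the other case, put $t=4\cdot2^{\sqrt n}$. Then
$$
1-\mathrm{TV}(P,\widehat p)=\int\min\{P,\widehat p\}\le P\{\widehat p\ge tP_0\}+t\,\mathrm{Aff}(P,P_0).
$$
The last term is superpolynomially small. So, for every $I$ of size $k$, the test accepts with probability at least $n^{-o(1)}d^{-b}$.

Repeat the whole procedure $nd^b$ times and accept if any repetition accepts. Both error probabilities tend to zero. Since $d\le18n^6$, the running time is polynomial in $n$ with an exponent independent of $k$. This contradicts the hypothesis. ∎

### C.3 Proof of Theorem 2, Item 3

We use the orthogonality argument of Blum et al. (1994). Fix a good layout and $L=3n^3$. For large $n$ there are at least $n^{k/2}$ selections of good candidates. Let $P_J$ use $p_J$ in the first $\lceil30/\chi_J\rceil\le n$ copies and $p_0$ in the others.

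Lemma 8 gives $\mathrm{TV}(P_J,P_0)\ge1-e^{-3}>4/5$. Discarding an edge of $J'\setminus J$ in every copy gives the same bound for $\mathrm{TV}(P_J,P_{J'})$ when $J\ne J'$.

By (8), the functions $P_J/P_0-1$ are orthogonal in $L^2(P_0)$, with squared norms at most $e^{31}$. By Bessel's inequality, a query's expectation differs from its $P_0$ value by more than $d^{-b}$ for at most $e^{31}d^{2b}$ selections.

Answer with the $P_0$ value whenever it is allowed. For fixed internal randomness, all but $e^{31}d^{3b}$ selections then produce the same output. That output is within TV distance $2/5$ of at most one $P_J$. For $k>36b$, the success probability for a random selection tends to zero. ∎

## Appendix D. Proof of Proposition 3

*Annuli.* Put $\eta\phi$ on all edges of a large box, and make the boundaries of the squares of radii $1,2,4,\dots$ around $x$ noiseless. This can only increase $\tau(x,y)$.

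The spins on each boundary are then known up to one sign. The relative signs of consecutive boundaries are independent under the posterior. Their absolute posterior means are independent too, since each depends only on the flips in its own annulus. Hence
$$
\tau(x,y)\le\prod_{j\ge0:\ 2^{j+1}\le\|x-y\|_\infty}\alpha_{2^j}(\eta).
$$
If $\alpha_n(\eta)\to0$, this decays faster than every power of the distance.

*High noise.* The information-percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) states that $\mathbb E\langle S_xS_y\rangle^2$ is at most the probability that $x$ and $y$ are connected in bond percolation with parameter $\eta^2$. For $\eta^2<1/2$, this probability decays exponentially (Kesten, 1980).

*Low noise.* We use a Peierls argument, as in Dennis et al. (2002). Let $x,y$ lie in the first and last columns of $Q_n$, and let $S'$ be a posterior sample. If $S_xS_y\ne S'_xS'_y$, then the bonds of $S$ and $S'$ differ on every edge of some minimal cut $K$ separating $x$ from $y$.

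Flipping $S'$ on one side of $K$ bounds the conditional probability of this event by
$$
\min\Big\{1,\prod_{e\in K}\frac{1-B_et_e}{1+B_et_e}\Big\}\le\prod_{e\in K}\sqrt{\frac{1-B_et_e}{1+B_et_e}},
\qquad t_e=\eta\phi(U_e).
$$
The right side has expectation $(1-\eta^2)^{|K|/2}$.

Each such cut is a self-avoiding dual path between boundary points. If it has $j<n$ edges, it lies within distance $Cj$ of $x$ or $y$. If $j\ge n$, the whole boundary has at most $Cj$ points. In either case there are at most $Cj3^j$ cuts of size $j$.

For $\eta>\sqrt8/3$, choose $j_0$ so that the cuts of size at least $j_0$ contribute at most $1/4$. Make all edges within distance $Cj_0$ of $x$ or $y$ noiseless. For $n>j_0$ this excludes the smaller cuts, and the bound still applies to the remaining ones. Thus
$$
\tau(x,y)\ge\mathbb E\langle S_xS_y\rangle^2=\mathbb E[S_xS_yS'_xS'_y]\ge\tfrac12 .
$$

It remains to restore the noise on these boundedly many edges. As a function of one weight, $Z^{xy}=A+Bt_e$. The average of $|A\pm\eta B|$ is $\max\{|A|,\eta|B|\}\ge\eta\max\{|A|,|B|\}$. Each restored edge therefore costs at most a factor $\eta$. Hence $\inf_n\sigma_n(\eta)>0$ and $\gamma(\eta)=0$. ∎
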